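\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\title{\LARGE\bf The Exact Price of Ranking Vehicles by Mobility Degree\\ in Tolled Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best-case and worst-case equilibria of tolled traffic in which vehicles differ in headway and occupancy. For two lanes, three decision-making classes and a uniform toll, Li, Brown and Horowitz showed that both equilibria are determined by the ranking of the classes by mobility degree. We determine how far this principle extends to acyclic networks with one origin and one destination, where each link delay is strictly increasing in the effective flow on that link. The ranking determines both equilibria, for any number of classes and any class-specific toll multipliers, if the network becomes series-parallel after contracting links that are the only entrance to or exit from an internal node. On every other network it can fail with three classes. We then find the exact worst-case factor lost by using only the ranking, for every number of classes and every bound $\rho$ on the ratio of mobility degrees. With three classes the factor is $(1+\sqrt\rho)/2$ for the best case and $2\sqrt\rho/(1+\sqrt\rho)$ for the worst case. With any number of classes the two factors are at most $\sqrt\rho$ and $1+\ln\rho$. We apply the results to the placement of access ramps and to toll differentiation.
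\end{abstract}

\section{Introduction}

Autonomous vehicles save road space by following closely, and high-occupancy vehicles save it by carrying more commuters. When such vehicles share a tolled road with ordinary traffic, equilibrium fixes the congestion of each lane but often leaves open which vehicles use it. Equilibria with identical lane delays can therefore have different total commuter delays.

Li, Brown and Horowitz~\cite{LBH}, building on~\cite{LBH21}, describe this ambiguity through the \emph{mobility degree} of a class, the number of commuters it carries per unit of effective flow. Their Theorem~2 treats one toll lane, one regular lane and three decision-making classes. The best equilibrium fills the toll lane in decreasing order of mobility degree, and the worst fills it in increasing order. Only the order matters, which helps an operator who can count vehicles but not passengers.

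Work on larger mixed-autonomy networks has mainly concerned toll design. Mehr and Horowitz~\cite{MH} and Lazar and Pedarsani~\cite{LP} construct optimal differentiated tolls, and~\cite{LP} also bounds the inefficiency of anonymous tolls. These results use the numerical parameters of all classes and do not say what a ranking determines. In network optimization, Bein, Brucker and Tamir~\cite{BBT} show that greedy path selection solves minimum-cost flow for all capacities and costs exactly on the series-parallel acyclic networks; see also~\cite{Hoffman}. Our capacities are equilibrium loads and satisfy flow conservation, which leads to a strictly larger family. Its forbidden minor is the one that Grigorjew et al.~\cite{GJMT} found for a different property, width stability.

In this study we define the \emph{price of ranking} as the factor by which an equilibrium chosen from the ranking alone must miss the best-case or worst-case total commuter delay. It is an analogue of distortion in social choice~\cite{PR}. For acyclic networks with one origin, one destination and separable, strictly increasing delays, our contributions are the following.
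\begin{itemize}
\item An explicit description of the best and worst equilibria on \emph{reducible} networks (Definition~\ref{def:red}), for any number of classes and any toll multipliers (Theorem~\ref{thm:sort}). It contains~\cite[Theorem~2]{LBH}.
\item The exact supremum of both prices of ranking over all networks, for every number of classes and every bound $\rho$ on the ratio of mobility degrees (Theorem~\ref{thm:price}).
\item A converse for three or more classes: the ranking is always exact only on reducible networks. On each other network, the supremum of the best-case price has order $\sqrt\rho$ (Theorem~\ref{thm:char}).
\end{itemize}

The mixing weights in our upper bound are those of the threat-based strategy for one-way trading of El-Yaniv, Fiat, Karp and Turpin~\cite{EFKT}. Our worst-case constant is their finite-horizon competitive ratio, and square-root growth in the minimization version is known from~\cite{LPS}. What we add is the reduction of equilibrium selection to this calculation and a family of networks that forces the resulting constants.

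Section~\ref{sec:model} sets up the model, and Section~\ref{sec:eq} treats reducible networks. Section~\ref{sec:price} computes the prices, and Section~\ref{sec:char} proves the converse. Section~\ref{sec:app} gives two applications, and Section~\ref{sec:end} concludes.

\section{The Toll Network Model}\label{sec:model}

A {\bf network} $G$ is a finite acyclic directed multigraph with link set $E$, origin $s$ and destination $t\ne s$, in which every node and link lies on a directed $s$--$t$ path, called a route. Nodes other than $s,t$ are internal. A {\bf flow} is a vector $y\in\mathbb R_+^E$ conserved at internal nodes, and its value $|y|$ is its outflow at $s$. By acyclicity, every flow is a nonnegative combination of route indicator vectors $\chi(R)$, with coefficients summing to $|y|$.

There are $K\ge2$ vehicle classes, and we write $r:=K-1$. Class $p$ has positive vehicle demand $d_{\rm v}^p$, headway ratio $\mu^p$ and occupancy $n^p$. As in~\cite{LBH}, its {\bf effective demand} and {\bf mobility degree} are
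\[
\delta^p:=\mu^p d_{\rm v}^p,\qquad \nu^p:=n^p/\mu^p .
\]
We label the classes so that $\nu^1\ge\dots\ge\nu^K$. A {\bf distribution} $x=(x^1,\dots,x^K)$ consists of effective flows with $|x^p|=\delta^p$. Its {\bf load} is $\phi=\sum_p x^p$, and we also call $x$ a {\bf splitting} of $\phi$.

Link $e$ has a continuous, strictly increasing delay $D_e:\mathbb R_+\to\mathbb R_+$ and a toll $\tau_e\ge0$. A vehicle of class $p$ incurs the cost $D_e(\phi_e)+\theta^p\tau_e$ on it. The {\bf toll multiplier} $\theta^p\ge0$ can express an exemption, a discount or a value of time. Tolls are {\bf uniform} if every $\theta^p=1$. An {\bf instance} is a tuple $(G,D,\delta,\tau,\theta)$. It does not include $\nu$.

\begin{definition}[Equilibrium]
A distribution $x$ with load $\phi$ is an equilibrium if each $x^p$ minimizes $\sum_e(D_e(\phi_e)+\theta^p\tau_e)y_e$ over flows $y$ of value $\delta^p$. The set of equilibria is $\cS$.
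\end{definition}

The {\bf total commuter delay} is
\[
J_\nu(x):=\sum_p\nu^p\sum_e D_e(\phi_e)x_e^p ,
\]
and $J_\nu^-$ and $J_\nu^+$ denote its minimum and maximum over $\cS$.

\begin{remark}[The two-lane model]\label{rem:two}
The model of~\cite[Theorem~2]{LBH} has two parallel links, $K=3$ and uniform tolls. Its high-occupancy autonomous vehicles are fixed on lane~1. They shift the argument of $D_1$ and contribute the same delay at every equilibrium, so they can be absorbed into $D_1$.
\end{remark}

\begin{definition}[Price of ranking]
For $\rho>1$, let $\cN_\rho:=\{\nu:\nu^1\ge\dots\ge\nu^K>0,\ \nu^1\le\rho\nu^K\}$. The best-case and worst-case prices of ranking of an instance are
\[
\Gamma^-:=\inf_{x\in\cS}\ \sup_{\nu\in\cN_\rho}\frac{J_\nu(x)}{J_\nu^-},
\qquad
\Gamma^+:=\inf_{x\in\cS}\ \sup_{\nu\in\cN_\rho}\frac{J_\nu^+}{J_\nu(x)} .
\]
\end{definition}

The chosen equilibrium may depend on $\rho$ and on the whole instance. A lower bound on $\Gamma^\pm$ therefore applies to every selection rule that does not know the numerical mobility degrees. In the two-lane model, \cite[Theorem~2]{LBH} gives $\Gamma^-=\Gamma^+=1$.

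\section{Equilibrium Properties}\label{sec:eq}

We first describe $\cS$ by the potential argument of~\cite{BMW}, and then identify its best and worst members on reducible networks.

\begin{proposition}[Existence and common load]\label{prop:load}
The set $\cS$ is a nonempty polytope, and all its members have the same load $\phi^*$. It consists of the splittings of $\phi^*$ that minimize $\sum_p\theta^p\,\tau\cdot x^p$. Under uniform tolls it contains every splitting of $\phi^*$.
\end{proposition}

\begin{proof}
The equilibrium conditions are the first-order conditions for minimizing the convex function
$\sum_e\int_0^{\phi_e}D_e+\sum_p\theta^p\,\tau\cdot x^p$
over the polytope of distributions. The first sum is strictly convex in the load, so all minimizers have one load $\phi^*$. Among splittings of $\phi^*$ only the second sum varies, and under uniform tolls it equals $\tau\cdot\phi^*$.
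\end{proof}

Write $\ell_e:=D_e(\phi_e^*)$, so that $\ell\cdot\phi^*>0$. The {\bf prefixes} of a splitting are $y^k:=x^1+\dots+x^k$. Summation by parts gives
\begin{equation}\label{eq:abel}
J_\nu(x)=\nu^K\,\ell\cdot\phi^*+\sum_{k=1}^r(\nu^k-\nu^{k+1})\,\ell\cdot y^k .
\end{equation}
Every flow $y\le\phi^*$ of value $\delta^1+\dots+\delta^k$ is the $k$th prefix of some splitting: divide $y$ proportionally among the first $k$ classes and $\phi^*-y$ among the others.

\begin{definition}[Reducible network]\label{def:red}
A link is \emph{idle} if it is the only link entering, or the only link leaving, some internal node. Contracting it deletes the link and merges that node into the other endpoint, keeping parallel links. A network is \emph{series-parallel} if it is built from single links by series and parallel composition. It is \emph{reducible} if some sequence of idle-link contractions, possibly empty, makes it series-parallel.
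\end{definition}

For example, the Wheatstone network, with links $sa,sb,ab,at,bt$, is not series-parallel. It is reducible, since contracting $sa$ and $bt$ leaves three parallel links.

These contractions are standard in flow decomposition (see~\cite{GJMT}), because they preserve flows in the following sense. If $e$ is the only link entering an internal node $v$, then $y_e$ is the sum of $y$ over the links leaving $v$. Dropping coordinate $e$ is thus a linear bijection between the flows before and after contraction. It preserves values, routes and the order $\le$ in both directions. It also preserves a linear function $w\cdot y$ if $w_e$ is added to the weight of each link leaving $v$. The other kind of idle link is symmetric.

Given a flow $\phi$ and weights $w\in\mathbb R^E$, a {\bf greedy list} is a finite sequence of routes $R_j$ and amounts $\psi_j>0$ such that $\phi=\sum_j\psi_j\chi(R_j)$ and each $R_j$ is a heaviest route in the support of $\sum_{i\ge j}\psi_i\chi(R_i)$. Repeatedly removing as much flow as possible along a heaviest remaining route produces such a list in at most $|E|$ steps. Let $Y(m)$ be the flow formed by the first $m$ units of the list.

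\begin{lemma}[Greedy prefixes]\label{lem:greedy}
On a reducible network, every greedy list satisfies $w\cdot y\le w\cdot Y(|y|)$ for every flow $y\le\phi$.
\end{lemma}

\begin{proof}
The bijection above preserves greedy lists and the claimed inequality, so we may assume that $G$ is series-parallel. This case is due to~\cite{BBT}, and we include the induction. A single link is immediate. In a series composition, the list projects to a greedy list in each part, and we add the two inequalities.

In a parallel composition, the routes lying in each part form a greedy list for that part. By induction, $w\cdot y$ is at most the total weight of some $|y|$ units of the full list. Route weights are nonincreasing along the list, so the first $|y|$ units weigh at least as much.
\end{proof}

\begin{theorem}[Best-case and worst-case equilibria]\label{thm:sort}
Consider an instance on a reducible network, and take a greedy list for $\phi^*$ with weights $\tau$. Give the classes consecutive portions of the list, of sizes $\delta^p$, in nondecreasing order of $\theta^p$. Let $x^-$ be the result when ties are broken by increasing label $p$, and $x^+$ the result when they are broken by decreasing label. Then $x^-,x^+\in\cS$, and
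\[
J_\nu(x^-)\le J_\nu(x)\le J_\nu(x^+)\qquad\text{for all }x\in\cS\text{ and all }\nu^1\ge\dots\ge\nu^K>0 .
\]
In particular, $\Gamma^-=\Gamma^+=1$.
\end{theorem}

\begin{proof}
Let $x^\circ$ be $x^-$ or $x^+$. Within this proof, renumber the classes in the order used to build $x^\circ$. For a splitting $x$ of $\phi^*$, put
$\Delta_k:=\tau\cdot Y(|y^k|)-\tau\cdot y^k$.
Lemma~\ref{lem:greedy} gives $\Delta_k\ge0$, and summation by parts gives
\[
\sum_p\theta^p\,\tau\cdot(x^p-x^{\circ p})=\sum_{k=1}^r(\theta^{k+1}-\theta^k)\Delta_k\ge0 .
\]
By Proposition~\ref{prop:load}, $x^\circ\in\cS$, and every $x\in\cS$ has $\Delta_k=0$ whenever $\theta^k<\theta^{k+1}$.

Let $\lambda^p$ be the least route cost for class $p$ at load $\phi^*$. Every equilibrium satisfies $\ell\cdot x^p=\delta^p\lambda^p-\theta^p\,\tau\cdot x^p$. Hence, for $x\in\cS$,
\[
J_\nu(x)-J_\nu(x^\circ)=\sum_{k=1}^r(\theta^k\nu^k-\theta^{k+1}\nu^{k+1})\Delta_k
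=\sum_{k:\ \theta^k=\theta^{k+1}}\theta^k(\nu^k-\nu^{k+1})\Delta_k .
\]
The terms of the last sum are all nonnegative if $x^\circ=x^-$ and all nonpositive if $x^\circ=x^+$.
\end{proof}

\begin{remark}[Implications of Theorem~\ref{thm:sort}]
In the model of Remark~\ref{rem:two}, the list begins with the toll lane. Thus $x^-$ maximizes the toll-lane flow of the highest-ranked class and minimizes that of the lowest-ranked class, while $x^+$ does the opposite. This is~\cite[Theorem~2]{LBH}. In general, the multipliers sort the traffic first, and the mobility degrees resolve the remaining ambiguity.
\end{remark}

\section{Evaluating the Price of Ranking}\label{sec:price}

We now allow any network. Three lemmas prepare the exact bounds. The first reduces the unknown $\nu$ to $r$ prefix objectives, a familiar step in simultaneous optimization~\cite{GM}. Define
\begin{equation}\label{eq:a}
a_k(x):=1+(\rho-1)\frac{\ell\cdot y^k}{\ell\cdot\phi^*},\qquad
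a_k^-:=\min_{\cS}a_k,\qquad a_k^+:=\max_{\cS}a_k .
\end{equation}
The functions $a_k$ are affine on $\cS$, and $1\le a_1\le\dots\le a_r\le\rho$.

\begin{lemma}[Reduction to prefixes]\label{lem:steps}
For every instance,
\begin{equation}\label{eq:steps}
\Gamma^-=\min_{x\in\cS}\max_{1\le k\le r}\frac{a_k(x)}{a_k^-},\qquad
\Gamma^+=\min_{x\in\cS}\max_{1\le k\le r}\frac{a_k^+}{a_k(x)} .
\end{equation}
In particular, both prices equal $1$ when $K=2$.
\end{lemma}

\begin{proof}
The vector $\nu$ with first $k$ entries $\rho$ and other entries $1$ lies in $\cN_\rho$ and has $J_\nu=(\ell\cdot\phi^*)a_k$. This proves ``$\ge$'' in both formulas.

For any $\nu\in\cN_\rho$, set $\zeta_k=(\nu^k-\nu^{k+1})/(\rho-1)$ for $1\le k\le r$, and $\zeta_0=(\rho\nu^K-\nu^1)/(\rho-1)$. These numbers are nonnegative, and~\eqref{eq:abel} gives $J_\nu=(\ell\cdot\phi^*)(\zeta_0+\sum_{k=1}^r\zeta_ka_k)$ on $\cS$. So if $V\ge1$ and two equilibria satisfy $a_k(x)\le Va_k(x')$ for all $k$, then $J_\nu(x)\le VJ_\nu(x')$. This proves ``$\le$''.
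\end{proof}

For lower bounds it is convenient to prescribe the load and delays. A {\bf pattern} on $G$ consists of demands $\delta$, a flow $\phi$ of value $\sum_p\delta^p$, and a vector $\ell\ge0$ with $\ell\cdot\phi>0$. Its prices are defined by~\eqref{eq:a} and~\eqref{eq:steps}, with $\phi^*=\phi$ and with $\cS$ the set of all splittings of $\phi$.

\begin{lemma}[Realizing a pattern]\label{lem:real}
The prices of any pattern on $G$ are limits of the prices of instances on $G$ with uniform tolls and positive affine delays.
\end{lemma}

\begin{proof}
The set of splittings is compact and independent of $\ell$, and $a_k\ge1$ is jointly continuous in $(x,\ell)$. The prices are thus continuous in $\ell$, and we may assume that every $\ell_e>0$.

We use longest-path tolls, as in~\cite{Dial}. Let $\pi_v$ be the largest $\ell$-length of a path from $s$ to $v$. For a link $e$ from $u$ to $v$, set
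\[
\tau_e=\pi_v-\pi_u-\ell_e\ge0,\qquad D_e(f)=\ell_e\frac{1+f}{1+\phi_e}.
\]
At load $\phi$, the delays are $\ell$ and every route costs $\pi_t$. By Proposition~\ref{prop:load}, the equilibria are exactly the splittings of $\phi$.
\end{proof}

The next construction makes all $r$ prefixes compete for the same links.

\begin{lemma}[Grid networks]\label{lem:grid}
Let $r,L\ge2$ be integers and let $0<h_1<\dots<h_r=1$. There are a network, a flow $\phi$, a vector $\ell\ge0$ with $\ell\cdot\phi=1$, and values $0<M_1<\dots<M_r<|\phi|$ with the following properties.
\begin{description}
\item[a)] For each $k$, some flow $y\le\phi$ has $|y|=M_k$ and $\ell\cdot y=h_k$.
\item[b)] For all flows $y^1\le\dots\le y^r\le\phi$ with $|y^k|=M_k$, there are $z_1,\dots,z_r\ge0$ such that
\[
\sum_{j=1}^r z_j\le1+\frac1L,\qquad
\ell\cdot y^k\le\sum_{j\le k}z_jh_j+\frac rL\quad(1\le k\le r).
\]
\end{description}
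\end{lemma}

\begin{proof}
Put $L_j=L^{r+1-j}$, $N=\prod_{j=1}^rL_j$, $M_j=N/L_j$ and $h_0=0$. For each of the $N$ cells $\xi\in\prod_j\{1,\dots,L_j\}$, create nodes $(\xi,0),\dots,(\xi,r)$ and the following links, where $\mathbf e_j$ is the $j$th unit vector:
\begin{itemize}
\item for $1\le i\le r$, a \emph{spine link} $(\xi,i)\to(\xi,i-1)$ with $\ell_e=(h_i-h_{i-1})/N$;
\item for $1\le j\le r$, a \emph{type-$j$ link} into $(\xi,j)$, from $(\xi-\mathbf e_j,0)$ if $\xi_j>1$ and from $s$ otherwise;
\item for $1\le i<r$, an \emph{exit link} $(\xi,i)\to t$;
\item one link $(\xi,0)\to t$ for each $j$ with $\xi_j=L_j$, and $r-1$ parallel links $s\to(\xi,0)$.
\end{itemize}
All links other than spine links have $\ell_e=0$. The graph is acyclic, since links between cells increase $\sum_j\xi_j$ and links within a cell decrease $i$. In-degree and out-degree both equal $1$ at $(\xi,r)$, both equal $2$ at $(\xi,i)$ for $0<i<r$, and both equal $r$ at $(\xi,0)$. Hence $\phi\equiv1$ is a flow, and the graph is a network. Also $\ell\cdot\phi=1$ and $|\phi|\ge N>M_r$.

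{\bf a)} The grid has $M_k$ lines in direction $k$. Each defines a route that enters the cells of the line by type-$k$ links and follows their spines from $(\xi,k)$ to $(\xi,0)$. These routes are link-disjoint, and together they incur delay $h_k/N$ in every cell. Send one unit along each.

{\bf b)} Let $Z_j(y)$ be the total flow of $y$ on type-$j$ links, divided by $N$. A route reaches the spine links of a cell only through a link of some type $j$, and it then incurs at most $h_j/N$ in that cell. Therefore
\[
\ell\cdot y\le\sum_{j=1}^r h_jZ_j(y).
\]
Set $z_j=Z_j(y^r)$, so that $Z_j(y^k)\le z_j$. Coordinates never decrease along a route, so a route has at most $L_j$ links of type $j$. For $j>k$ this gives $Z_j(y^k)\le M_kL_j/N=L_j/L_k\le1/L$. The bound on $\ell\cdot y^k$ follows.

Finally, apply conservation of $y^r$ to the set of all nodes $(\xi,i)$ with $i\ge1$. The inflow is $N\sum_jz_j$. The outflow is at most $N$ on the links $(\xi,1)\to(\xi,0)$. It is at most $|y^r|=N/L$ on the exit links, since they all end at $t$. Hence $\sum_jz_j\le1+1/L$.
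\end{proof}

For $r\ge2$ and $\rho>1$, define $\alpha\in(1,\infty)$ and $\gamma\in(1,r)$ by
\begin{equation}\label{eq:roots}
1-\frac1\alpha=\Big(1-\frac1\rho\Big)\Big(1-\frac1{r\alpha}\Big)^r,
\qquad
\gamma-1=(\rho-1)\Big(1-\frac\gamma r\Big)^r .
\end{equation}
Both roots exist and are unique. For $\alpha$, the function $(1-v)(1-v/r)^{-r}$ decreases strictly from $1$ to $0$ on $[0,1]$. For $\gamma$, the left side increases from $0$ and the right side decreases to $0$ on $[1,r]$.

\begin{theorem}[Exact prices of ranking]\label{thm:price}
Fix $K\ge3$ and $\rho>1$. Over all instances with $K$ classes,
\[
\sup\Gamma^-=\alpha,\qquad \sup\Gamma^+=\gamma .
\]
Both suprema are unchanged if tolls must be uniform and delays affine.
\end{theorem}

\begin{proof}
We treat the two prices together, using the notation
\[
\begin{array}{l|ccc}
 & v_k(x) & c & u_0\\ \hline
\text{best case} & \rho-a_{K-k}(x) & \alpha & \rho(1-1/\alpha)\\
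\text{worst case} & a_k(x)-1 & 1/\gamma & \gamma-1
\end{array}
\]
for $1\le k\le r$. In both cases $v_k$ is affine and $0\le v_1\le\dots\le v_r\le\rho-1$. Put $U_k:=\max_{\cS}v_k$ and $q:=1-1/(rc)\in(0,1)$. Both equations in~\eqref{eq:roots} then read $u_0=(\rho-1)q^r$. The inequality $a_{K-k}(x)\le\alpha a_{K-k}^-$ in the best case, and $a_k^+\le\gamma a_k(x)$ in the worst case, both rearrange to
\begin{equation}\label{eq:goal}
v_k(x)\ge c\,(U_k-u_0).
\end{equation}

\emph{Upper bound.} By Lemma~\ref{lem:steps}, it suffices to find $x\in\cS$ satisfying~\eqref{eq:goal} for every $k$. Choose $X_j\in\cS$ maximizing $v_j$. Set $\hat U_0=u_0$ and $\hat U_j=\max\{U_j,u_0\}$, so that $0<\hat U_0\le\dots\le\hat U_r\le\rho-1$. Define
\[
z_j:=c\,\big(1-\hat U_{j-1}/\hat U_j\big)\ge0 .
\]
The inequality of arithmetic and geometric means gives
\[
\sum_{j=1}^rz_j\le cr\big(1-(u_0/\hat U_r)^{1/r}\big)\le cr(1-q)=1 .
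\]
Thus $x:=\sum_jz_jX_j+(1-\sum_jz_j)X_r$ lies in the convex set $\cS$. For $j\le k$ we have $v_k(X_j)\ge v_j(X_j)=U_j$, and $U_j=\hat U_j$ whenever $z_j>0$. Since $v_k\ge0$ on $\cS$,
\[
v_k(x)\ge\sum_{j\le k}z_j\hat U_j=c\,(\hat U_k-u_0)\ge c\,(U_k-u_0).
\]

\emph{Lower bound.} Apply Lemma~\ref{lem:grid} with $h_k=q^{r-k}$, and put $u_k:=(\rho-1)q^{r-k}$, which agrees with $u_0$ at $k=0$. Let $M_0=0$ and $M_K=|\phi|$.

For the worst case, take $\delta^k=M_k-M_{k-1}$ and consider the prefixes $y^1\le\dots\le y^r$. For the best case, take these demands in reverse order and consider the flows $\phi-y^{K-k}$, $1\le k\le r$. In either pattern, a splitting $x$ gives an increasing chain of flows below $\phi$. Its $k$th member has value $M_k$ and total delay $v_k(x)/(\rho-1)$.

Part~a) of the lemma gives $U_k\ge u_k$. Fix a splitting $x$, and now let $z_1,\dots,z_r$ be given by part~b). Define
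\[
P_k:=\sum_{j=1}^k\Big(z_j-\frac{1+1/L}{r}\Big)u_j .
\]
Summation by parts yields
\[
\frac{P_r}{u_r}+\sum_{k=1}^{r-1}P_k\Big(\frac1{u_k}-\frac1{u_{k+1}}\Big)=\sum_{j=1}^rz_j-\Big(1+\frac1L\Big)\le0 .
\]
All coefficients on the left are positive, so $P_k\le0$ for some $k$. Since $u_j/r=c(u_j-u_{j-1})$ and $u_j\le\rho-1$, this $k$ satisfies
\[
v_k(x)\le\frac{1+1/L}{r}\sum_{j=1}^ku_j+\frac{(\rho-1)r}{L}\le c\,(U_k-u_0)+\varepsilon_L,
\qquad \varepsilon_L:=\frac{(\rho-1)(r+1)}L .
\]
In the best case this says $a_{K-k}(x)\ge\alpha a_{K-k}^--\varepsilon_L$. In the worst case it says $a_k(x)\le a_k^+/\gamma+\varepsilon_L$. As $x$ was arbitrary and all $a_k^\pm\ge1$, the two patterns satisfy, respectively,
\[
\Gamma^-\ge\alpha-\varepsilon_L,\qquad \Gamma^+\ge(1/\gamma+\varepsilon_L)^{-1}.
\]
Apply Lemma~\ref{lem:real} and let $L\to\infty$.
\end{proof}

\begin{remark}[Size of the prices]\label{rem:size}
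For $K=3$, solving~\eqref{eq:roots} gives
\[
\alpha=\frac{1+\sqrt\rho}{2},\qquad \gamma=\frac{2\sqrt\rho}{1+\sqrt\rho},
\]
which equal $3/2$ and $4/3$ at $\rho=4$. For every $K$, the bound $(1-1/(r\alpha))^r\le e^{-1/\alpha}\le(1+1/\alpha)^{-1}$ gives $1-\alpha^{-2}\le1-\rho^{-1}$, so $\alpha\le\sqrt\rho$. Similarly, $(\gamma-1)e^\gamma\le\rho-1\le\rho\ln\rho$, so $\gamma\le1+\ln\rho$.
\end{remark}

\begin{remark}[Scope of the upper bounds]
Given $\phi^*$ and the roots~\eqref{eq:roots}, each guaranteed equilibrium is a mixture of the solutions of $r$ linear programs. The upper-bound proof uses only that $\cS$ is nonempty, compact and convex and has a common load. The potential argument, applied to route flows, gives these properties also with cycles, several origin--destination pairs and arbitrary fixed class-specific link tolls. The same exact constants therefore hold over this wider family of instances.
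\end{remark}

\section{Identifying the Networks Where Ranking Is Exact}\label{sec:char}

This section shows that Theorem~\ref{thm:sort} covers every network on which its conclusion always holds. A {\bf minor} of a network is obtained by repeatedly passing to a union of routes or contracting an idle link; compare~\cite{DM,GJMT}. Let $W$ be the Wheatstone network with the links $sa$ and $bt$ doubled. It has four nodes and seven links, and is called $\mathsf{Ch}_2$ in~\cite{GJMT}.

We use one classical fact~\cite{Duffin,VTL}: an acyclic network with one source and one sink that is not series-parallel contains a subdivision of the directed Wheatstone network.

\begin{theorem}[Dichotomy]\label{thm:char}
Fix $K\ge3$ and $\rho>1$. For a network $G$, the following are equivalent.
\begin{description}
\item[1)] $G$ is reducible.
\item[2)] Every instance on $G$ with uniform tolls has $\Gamma^-=1$.
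\item[3)] Every instance on $G$ with uniform tolls has $\Gamma^+=1$.
\item[4)] $W$ is not a minor of $G$.
\end{description}
If these conditions fail, then over the instances on $G$ with uniform tolls,
\begin{equation}\label{eq:dich}
1+\frac{\rho-1}{6+4\sqrt{\rho+1}}\le\sup\Gamma^-\le\sqrt\rho .
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sort} shows that 1) implies 2) and 3). Theorem~\ref{thm:price} and Remark~\ref{rem:size} give the upper bound in~\eqref{eq:dich}. Two steps remain.

\emph{Step 1: if $W$ is a minor, then 2) and 3) fail and the lower bound holds.}
A pattern on a minor lifts to a pattern on $G$ with the same prices. To undo a deletion, give the deleted links load and delay zero. To undo a contraction, use the bijection of flows and give the contracted link delay zero. By Lemma~\ref{lem:real}, it suffices to construct a pattern on $W$.

Take $\phi\equiv1$, which has value $3$. Let $\delta^1=\delta^2=1$, and let the other classes share the third unit. Fix $0<\beta<\sigma$. In each parallel pair, give one \emph{slow} link delay $\sigma$ and the other \emph{fast} link delay $0$. Give $sb$ and $at$ delay $\beta$, and give $ab$ delay $0$.

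Let $y\le y'\le\phi$ be flows of values $1$ and $2$, and put $z=y_{ab}$ and $z'=y'_{ab}\ge z$. Every route uses exactly one of $sb$, $at$, $ab$. So $y$ places $1-z$ on $sb$ and $at$ together, and $y'$ places $2-z'$ there. By conservation, $y'$ places $2+z'$ on the four parallel links, and thus at least $z'$ on the slow ones. Consequently,
\begin{equation}\label{eq:W}
\ell\cdot y\ge\beta(1-z),\qquad \ell\cdot y'\ge2\beta+(\sigma-\beta)z .
\end{equation}
Separately, the minimum delays for values $1$ and $2$ are $0$ and $2\beta$. They are attained by the fast route through $ab$ and by the two fast routes avoiding $ab$. By~\eqref{eq:W}, no nested pair attains both.

Applying this to $\phi-y^2\le\phi-y^1$ shows that no splitting maximizes both $a_1$ and $a_2$. The minimum in~\eqref{eq:steps} is attained, so $\Gamma^+>1$.

For the best case, put $\omega=\sqrt{\rho+1}$, $\beta=1/(4+2\omega)$ and $\sigma=\frac12-\beta$. Then
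\[
\ell\cdot\phi=1,\qquad a_1^-=1,\qquad a_2^-=\frac{\omega(1+\omega)}{2+\omega},\qquad \sigma-\beta=\frac{\omega}{4+2\omega}.
\]
Applying~\eqref{eq:W} to $y^1\le y^2$ gives, for every splitting,
\[
\max\Big\{\frac{a_1(x)}{a_1^-},\frac{a_2(x)}{a_2^-}\Big\}
\ge1+(\rho-1)\max\Big\{\frac{1-z}{4+2\omega},\frac z{2+2\omega}\Big\}
\ge1+\frac{\rho-1}{6+4\omega}.
\]

\emph{Step 2: if $G$ is not reducible, then $W$ is a minor.}
Contract idle links until none remains. The result is not series-parallel, and each internal node has at least two entering and two leaving links. Fix a topological order.

Take a Wheatstone subdivision with middle nodes $a,b$, and extend its first node backward to $s$ and its last node forward to $t$. By acyclicity, the extensions meet the subdivision only at their ends. We obtain paths $Q_1$ from $s$ to $b$, $Q_2$ from $a$ to $b$, and $Q_3$ from $a$ to $t$. Here $Q_1$ and $Q_3$ are node-disjoint, and $Q_2$ meets them only at $b$ and $a$, respectively.

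Choose two links entering $a$, and start with the path $T_s:=Q_1-b$. For each chosen link in turn, walk backward from its tail until first reaching $T_s$, and add this walk to $T_s$. The result is a tree directed away from $s$, and all added nodes precede $a$. Symmetrically, choose two links leaving $b$ and extend $Q_3-a$ to a tree $T_t$, directed toward $t$, that contains their heads. All its added nodes follow $b$.

The nodes of $Q_1-b$ precede $b$, those of $Q_3-a$ follow $a$, and those of $Q_2$ lie between $a$ and $b$. It follows that $T_s$, $Q_2$ and $T_t$ are pairwise node-disjoint. Together with the four chosen links, the last link of $Q_1$ and the first link of $Q_3$, they form a union of routes.

In this subnetwork, each node of $T_s-s$ and each interior node of $Q_2$ has one entering link, and each node of $T_t-t$ has one leaving link. We can therefore contract $T_s$ to $s$, $T_t$ to $t$, and $Q_2$ to a single link. The result is $W$.
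\end{proof}

\begin{remark}[Testing a network]
Step~2 applies to any maximal contraction sequence that ends in a network that is not series-parallel. One may thus contract idle links in any order and then apply the series-parallel test of~\cite{VTL}. Since~\cite{GJMT} shows that condition~4) characterizes width-stable networks, these are exactly the reducible ones.
\end{remark}

The failure on $W$ occurs at ordinary occupancies.

\begin{example}
Take one unit of effective demand each of human-driven carpools with average occupancy $n>2$, single-occupant autonomous vehicles with $\mu=0.5$, and single-occupant human-driven vehicles. Then $\nu=(n,2,1)$. On $W$, let $\ell_e=1$ on the fast links and on $ab$, let $\ell_e=3$ elsewhere, and let $D_e(f)=\ell_e(1+f)/2$. Charge $2$ on the fast links, $1$ on $sb$ and $at$, and nothing elsewhere. Every route costs $7$ at load $\phi\equiv1$, so this is the equilibrium load.

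Route delays exceed those of Step~1, with $\beta=1$ and $\sigma=2$, by exactly $3$. If $z$ is the carpool flow on $ab$, then~\eqref{eq:abel} and~\eqref{eq:W} give
\[
J_\nu\ge4n+15+(3-n)z .
\]
Equality is attained at $z=0$ with class delays $(4,4,7)$, and at $z=1$ with class delays $(3,6,6)$. For $n>3$, every best equilibrium puts all carpools on the fastest route. For $2<n<3$ it puts none there, although the ranking is the same.
\end{example}

\section{Applications in Toll Lane Design}\label{sec:app}

\subsection{Placing the access ramps}

Consider a corridor with a regular lane $s\to A_1\to\dots\to A_\kappa\to t$ and a separated toll lane $s\to B_1\to\dots\to B_\kappa\to t$, where $\kappa\ge1$. Each position $j$ has exactly one ramp, either an entrance $A_j\to B_j$ or an exit $B_j\to A_j$.

\begin{proposition}[Two-lane corridors]
The corridor is reducible if and only if its sequence of ramps changes direction at most once.
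\end{proposition}

\begin{proof}
Suppose that there is at most one change. By symmetry between the lanes, let the first $k\ge1$ ramps be entrances and the others exits. Each $A_j$ with $j\le k$ has one entering link and merges into $s$. Each other $A_j$ has one leaving link and merges into $t$. The link $B_jB_{j+1}$ is the only link leaving $B_j$ if $j<k$, and the only link entering $B_{j+1}$ if $j\ge k$. So all $B_j$ merge into one node, and a network with one internal node is series-parallel.

If there are two changes, keep three alternating ramps, delete the others, and contract away the nodes left without a ramp. By symmetry, the remaining ramps are an entrance, an exit and an entrance, at positions $1,2,3$. Contracting $sA_1$, $B_1B_2$, $A_2A_3$ and $B_3t$ gives $W$. Theorem~\ref{thm:char} completes the proof.
\end{proof}

\subsection{Differentiating the tolls}

Proposition~2 of~\cite{LBH} uses differentiated tolls to enforce the best two-lane equilibrium. On reducible networks, the best assignment for a given load can also be enforced from the ranking alone. The tolls come from the linear programming method for heterogeneous users in~\cite{FJM,KK}.

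\begin{proposition}[Enforcing the best case]
Let $G$ be reducible, let $\phi$ be a flow of value $\sum_p\delta^p$, and fix $0<\theta^1<\dots<\theta^K$. There is a toll vector $\tau\ge0$ under which every equilibrium has load $\phi$ and minimizes $J_\nu$ among the splittings of $\phi$, simultaneously for all $\nu^1\ge\dots\ge\nu^K>0$.
\end{proposition}

\begin{proof}
Let $\ell_e=D_e(\phi_e)$. Minimize $\sum_p\ell\cdot x^p/\theta^p$ over distributions with load at most $\phi$. Every feasible load equals $\phi$, because the difference is a flow of value zero. Let $\tau\ge0$ be optimal multipliers for the load constraints. By duality, a splitting of $\phi$ is optimal exactly when each $x^p$ minimizes $(\ell/\theta^p+\tau)\cdot y$ over flows of value $\delta^p$, which is the equilibrium condition. By Proposition~\ref{prop:load}, $\cS$ is therefore the set of optimal solutions.

Since $1/\theta^p$ is strictly decreasing, summation by parts writes the objective as a constant plus a strictly positive combination of $\ell\cdot y^1,\dots,\ell\cdot y^r$. Lemma~\ref{lem:greedy} with $w=-\ell$ shows that these can be minimized simultaneously. Every optimal solution thus minimizes each of them, and~\eqref{eq:abel} gives the claim.
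\end{proof}

\section{Conclusions and Future Work}\label{sec:end}

For acyclic networks with one origin, one destination and at least three classes, the mobility-degree ranking always determines the best and worst equilibria exactly when the network is reducible. Over all such networks, the factors lost by using only the ranking have the suprema given by~\eqref{eq:roots}. These factors compare equilibria under given tolls, and do not measure the distance to the social optimum. Two questions remain.
\begin{itemize}
\item The constants of Theorem~\ref{thm:price} also hold with several origin--destination pairs, but we have not characterized the networks of that kind on which the ranking is exact.
\item Our matching lower bounds use networks of growing size. On a fixed network that is not reducible, \eqref{eq:dich} determines the supremum of the best-case price only up to a constant factor.
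\end{itemize}

\end{document}
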